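# FedStrat: Minimax-Optimal Federated Learning for Heterogeneous Low-Rank Adaptation without a Full-Rank Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated fine-tuning with heterogeneous Low-Rank Adaptation (LoRA), client $i$ has data weight $p_i$ and can run only adapters of rank $r_i$. Recent work keeps a full-rank model on the server to remove the resulting truncation bias. We determine what such a federation can achieve on $L$-smooth convex losses. The ranks matter only through their **harmonic mean** $\bar r=(\sum_i p_i/r_i)^{-1}$. Suppose that the optimal update has nuclear norm at most $R$, and that $N$ equally weighted clients with noise level $\sigma$ train a layer of width $n$ for $T\gtrsim\bar r\log n$ rounds. The minimax excess loss is then of order
$$
\frac{LR^2}{\bar r}+\sigma R\sqrt{\frac{\log n}{NT}},
$$
capped at $LR^2$. The lower bound allows unlimited server memory, unlimited communication and a full-rank output. Our algorithm, **FedStrat**, attains it with LoRA-size messages and a server that stores one adapter of rank at most $\bar r$. With restarts, it converges exactly to low-rank optima under quadratic growth and gives a stationarity bound for nonconvex losses.

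## I. Introduction

LoRA [2] makes federated fine-tuning affordable by restricting the update of each frozen weight matrix to low rank. Devices differ in capacity, so it is natural to give them different ranks [3], [4]. The clients must then train a common model that some of them cannot hold.

Peng et al. [1] trace the difficulty to the truncation of the global model. Their method, FedHL, adds all client increments to a full-rank matrix on the server and gives less weight to clients with larger truncation errors. Their work raises three questions. How much accuracy does a given profile of ranks cost? Is the full-rank server needed? How should weights and ranks be chosen?

We answer these questions for smooth convex losses. The main difficulty is the upper bound. A client reports its gradient along only $r_i$ directions, and rebuilding the gradient from random directions costs a factor of order $n/r_i$ in variance. Randomized low-rank learners avoid this factor, but their guarantees require gradients that are independent of their own randomness. That independence fails when the loss is nonlinear.

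FedStrat restores independence by ordering the components of the global adapter and training each one on gradients computed from earlier components only. A weak client receives a stratified sample of the components. This sample preserves the order and is an unbiased copy of the global model. Sampling inflates the variance by the average ratio of server rank to client rank, which is constant when the server rank is $\bar r$.

Our contributions are the following.

- **A lower bound for every rank profile.** Every algorithm with rank-limited clients incurs error $\Omega(LR^2/\bar r)$, even when gradients are exact and all clients share a minimizer (Theorem 1).
- **A matching algorithm.** FedStrat has the rate of full-rank minibatch mirror descent, including linear speedup in $N$, plus this unavoidable term. Its server has rank at most $\bar r$ and computes no SVD (Theorem 2).
- **Exact and nonconvex convergence.** Restarts remove the floor for a low-rank optimum and extend the method to nonconvex losses (Theorem 3).

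Section II reviews earlier work and Section III fixes the model. Section IV describes FedStrat, Section V states the results, and Section VI concludes. Sections VII–IX contain the proofs.

**Table I. Main notation.**

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_F,\ \lVert\cdot\rVert_*$ | Operator (for vectors, Euclidean), Frobenius and nuclear norms |
| $n,\ d_0,\ \Lambda$ | $d+k$, $\min(d,k)$ and $1+\ln n$ |
| $\mathcal B$ | $\{X\in\mathbb R^{d\times k}:\lVert X\rVert_*\le R\}$ |
| $p_i,\ p_{\max},\ r_i$ | Client weight, largest weight and client rank |
| $\bar r$ | $(\sum_i p_i/r_i)^{-1}$ |
| $m,\ \rho_i$ | Number of atoms at the server and at client $i$ |
| $K,\ T$ | Local computation parameter and number of rounds |

## II. Related Works

### A. Optimization with Low-Rank Iterates

The approximation rate $LR^2/r$ at rank $r$ follows from Maurey's sampling argument [11] or from the Frank–Wolfe method [12]. Distributed Frank–Wolfe [13] finds the components one after another, spending several rounds of power iteration on each.

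Online gradient boosting [14] and Meta-Frank–Wolfe [15] assign an online learner to every Frank–Wolfe step. We use this construction. It needs one gradient per learner in each round (see also [16]), a cost that we reduce by randomized telescoping [17].

For linear losses, Carmon et al. [18] give a rank-one sketch of matrix multiplicative weights. They note that the usual reduction from convex to linear losses violates their independence assumption. Garber [19] discusses whether Oja's rule, which stores one vector, has sublinear regret against oblivious sequences. A fixed step size can fail [20], while a step size drawn once at random gives nearly optimal regret [21].

Our Lemma 3 is a version of the latter result for random, unbounded gains. Its complex step size is suggested by the multivariate Golden–Thompson inequality [22]. We use it as a tool and do not count linear-memory online PCA among our contributions.

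### B. Heterogeneous LoRA in Federated Learning

HetLoRA [3] pads and truncates the factors, FlexLoRA [4] truncates their averaged product, and FedHL [1] retains the truncated part on the server. FLoRA [5] merges updates into the clients' base weights, so its clients are not rank-limited in our sense.

The closest algorithm is FSLoRA [6], which sends each client an unbiased random subset of the global components. Its analysis concerns a sketched objective in the factors. Later work studies rank collapse [7], sketched aggregation [8] and joint training of nested prefixes [9]. Shulgin and Richtárik [10] exhibit an irreducible bias of subnetwork training on quadratics.

To our knowledge, no earlier work gives matching upper and lower bounds for a general rank profile.

## III. Preliminaries

### A. Low-Rank Adaptation

We write losses as functions of the update $X\in\mathbb R^{d\times k}$ to a frozen weight matrix. LoRA sets $X=BA$. If $G$ is the gradient at $X$, a backward pass returns $GA^\top$ and $B^\top G$ without forming $G$.

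For a unit vector $w=(u,v)\in\mathbb C^d\times\mathbb C^k$ and a real matrix $G$, define the *atom* $S(w)$ and the dilation $\mathcal H(G)$ by
$$
S(w)=2R\,\mathrm{Re}(uv^\dagger),\qquad
\mathcal H(G)=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}.
$$
An atom is a real matrix of rank at most two. It lies in $\mathcal B$ because $2\|u\|\|v\|\le1$. By the SVD, $\mathcal B$ is the convex hull of the atoms. Moreover,
$$
\|\mathcal H(G)\|=\|G\|,\qquad \langle G,S(w)\rangle=R\,w^\dagger\mathcal H(G)w.\tag{1}
$$

### B. Federated Learning with Rank-Limited Clients

The objective is $f=\sum_{i=1}^Np_if_i$, where $\sum_ip_i=1$ and $f_i=\mathbb E_\xi f_i(\cdot\,;\xi)$ is finite. We assume $r_i\ge2$ throughout. In every round, each client draws one independent sample $\xi$, which may be a minibatch.

An algorithm is **rank-limited** if it learns about the loss of client $i$ only through values and gradients of its sample losses at matrices of rank at most $r_i$. There is no limit on the number of evaluations, the communication, the server memory or the rank of the output. HetLoRA, FlexLoRA, FSLoRA and FedHL are all rank-limited.

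## IV. Federated Learning at the Harmonic-Mean Rank

### A. Two Sources of Bias

Truncation gives different clients models with different means, so progress on their losses need not be progress for any common model. In addition, a gradient evaluated at the whole adapter depends on the component that it is used to train. FedStrat removes the first bias by sampling and the second by ordering.

### B. The Proposed FedStrat

**1) An ordered global adapter.** Let $m$ be the largest power of two not exceeding $\bar r/2$. The server stores unit vectors $w_t^1,\dots,w_t^m\in\mathbb C^n$, which represent
$$
W_t=\sum_{j=1}^m\alpha_jS(w_t^j),\qquad \alpha_j=\frac{2j-1}{m^2}.
$$
Thus $W_t\in\mathcal B$ and $\operatorname{rank}W_t\le\bar r$.

**2) Stratified sampling in place of truncation.** Let $\rho_i$ be the largest power of two not exceeding $\min(m,r_i/2)$. Split $\{1,\dots,m\}$ into $\rho_i$ consecutive blocks of equal length. The weights $\alpha_j$ in block $\ell$ sum to
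$$
a_{i,\ell}=\frac{2\ell-1}{\rho_i^2}.
$$
From each block, independently, draw one index $J_{i,\ell}$, choosing $j$ with probability $\alpha_j/a_{i,\ell}$. Suppressing $t$, put
$$
S_{i,\ell}=S(w_t^{J_{i,\ell}}),\qquad X_i^0=0,\qquad X_i^\ell=\frac1{\ell^2}\sum_{q=1}^\ell(2q-1)S_{i,q}.
$$
Every prefix $X_i^\ell$ lies in $\mathcal B$ and has rank at most $r_i$. Averaging over the indices gives
$$
\mathbb E_J\,X_i^{\rho_i}=W_t\quad\text{for every client }i.\tag{2}
$$
The weights $2j-1$ are chosen so that the sampled sequence is again a Frank–Wolfe sequence, whatever the client's rank.

**3) All prefix gradients from a few passes.** The atom in position $\ell$ should be trained on the gradient at $X_i^{\ell-1}$. Fix $K\in\{1,2,4,\dots\}$. For $h\ge0$, let $b_h=\max\{1,\rho_i/(2^hK)\}$, and let $\ell_h$ be the largest multiple of $b_h$ not exceeding $\ell-1$. Draw one level $h\ge1$ with probability $\pi_h=2\cdot3^{-h}$. For all $\ell$, set
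$$
\hat G_{i,\ell}=\nabla f_i(X_i^{\ell_0};\xi)+\frac{\nabla f_i(X_i^{\ell_h};\xi)-\nabla f_i(X_i^{\ell_{h-1}};\xi)}{\pi_h}.\tag{3}
$$
This uses gradients at no more than $2^hK$ points, hence at most $4K$ points in expectation.

The client uploads the vectors $\mathcal H(\hat G_{i,\ell})w_t^{J_{i,\ell}}$, which contain at most $r_in$ real numbers in total. They are combinations of ordinary LoRA gradients. Indeed, let the columns of $B$ and $A^\top$ be the real and imaginary parts of the received vectors $u$ and $v$. Each prefix equals $BDA$ for a diagonal $D$, and only the products $GA^\top$ and $B^\top G$ are needed.

**4) Aggregation and workflow.** Define
$$
Q_t^j=\sum_{i}p_i\sum_{\ell}\mathbf 1[J_{i,\ell}=j]\,a_{i,\ell}\,\hat G_{i,\ell}.
$$
The server never forms this matrix. It obtains $\mathcal H(Q_t^j)w_t^j$ as a weighted sum of the uploads.

> **Algorithm 1: FedStrat**
>
> 1. For each $j\le m$, independently draw $w_1^j$ uniformly from the unit sphere of $\mathbb C^n$, and an angle $\theta_j$ with density $\frac2\pi\cos^2\theta$ on $(-\frac\pi2,\frac\pi2)$.
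> 2. For $t=1,\dots,T$:
>    - **Sampling.** For each client, independently draw fresh indices $J_{i,\ell}$ and a fresh level. Send the selected vectors and the level.
>    - **Client updates.** Client $i$ draws $\xi$ and uploads $\mathcal H(\hat G_{i,\ell})w_t^{J_{i,\ell}}$ for $\ell\le\rho_i$.
>    - **Server aggregation.** For each $j$, let $w_{t+1}^j$ be the normalization of $w_t^j-m\eta\,e^{\mathrm i\theta_j}\mathcal H(Q_t^j)w_t^j$.
> 3. Output $\hat W=W_t$ for a uniform $t\in\{1,\dots,T\}$, drawn independently in advance.

The normalization is defined almost surely, since $I-zH$ is invertible for real symmetric $H$ and nonreal $z$.

## V. Convergence Analysis

**Assumption 1.** Each $f_i(\cdot\,;\xi)$ is convex on $\mathbb R^{d\times k}$, and
$$
\|\nabla f_i(X;\xi)-\nabla f_i(Y;\xi)\|\le L\|X-Y\|_*.
$$

**Assumption 2.** The reference matrix $W^*$ satisfies $\|W^*\|_*\le R$ and $\|\nabla f(W^*)\|\le g$.

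**Assumption 3.** For every client, $\mathbb E\|\nabla f_i(W^*;\xi)\|^2\le\sigma^2$.

The smoothness condition is weaker than the usual one in the Frobenius norm. The main case of Assumption 2 is $g=0$, where $W^*$ is an optimum of full fine-tuning, of any rank. Assumption 3 covers both sampling noise and data heterogeneity, and is needed only at $W^*$. When $g=0$, the variance assumptions of [1] imply it with $\sigma^2=\sigma_l^2+\sigma_g^2$.

We first state the limit that applies to every method.

**Theorem 1.** *Let $d_0\ge8\max_ir_i$ and $NT\ge\ln d_0$. For all $L,R>0$, all $\sigma\ge0$ and every rank-limited algorithm, there is an instance satisfying Assumptions 1–3 with $g=0$ on which*
$$
\mathbb Ef(\hat W)-f(W^*)\ge\max\left\{\frac{LR^2}{480\,\bar r},\ \min\left\{\frac{LR^2}{8},\ \frac{\sigma R}{32}\sqrt{\frac{\ln d_0}{NT}}\right\}\right\}.
$$
*If the losses must be $L$-smooth in the Frobenius norm, the same holds with the first term divided by $C(1+\ln\max_ir_i)$, for an absolute constant $C$.*

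The proof is in Section VIII.

**Remark 1.** A full-rank server therefore cannot remove truncation bias. The floor-free rate stated in [1, Theorem 2] does not hold in general, and its proof drops the term $\mathbb E\|\nabla f(V_{t+1})\|_F^2$.

For a direct example, take one client of rank one, $f(W)=\frac12\|W-I_2\|_F^2$, $W_0=0$ and one local step, with ties broken along a coordinate axis. The update analyzed in [1] keeps $W_t$ diagonal. If $x\ge y$ are its entries, it changes $x-y$ by $-\eta x$ and $x+y$ by $\eta(2-x)$. Hence $W_t=2I_2+O(\eta+e^{-\eta t/2})$ for small $\eta$. The truncation error stays bounded, but the gradient does not vanish.

**Theorem 2.** *Under Assumptions 1–3, run FedStrat with $K\ge\sqrt{p_{\max}\bar r}$ and*
$$
\eta=\min\left\{\frac1{32LR},\ \frac1\Gamma\sqrt{\frac\Lambda T}\right\},\qquad
\Gamma=2g+\sqrt{p_{\max}}\left(5\sigma+\frac{84LR}K\right).
$$
*Then $\operatorname{rank}\hat W\le\bar r$ and*
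$$
\mathbb Ef(\hat W)-f(W^*)\le
\underbrace{\frac{148LR^2}{\bar r}}_{\text{rank floor}}
+\underbrace{\frac{116LR^2\Lambda}{T}}_{\text{optimization}}
+\underbrace{\big(4g+10\sigma\sqrt{p_{\max}}\big)R\sqrt{\frac\Lambda T}}_{\text{gradients at }W^*}.\tag{4}
$$
*The same bound holds for the clients' own adapters, that is, for $\frac1T\sum_t\sum_ip_i\mathbb Ef_i(X_{t,i}^{\rho_i})-f(W^*)$.*

The proof is in Section VII.

**Remark 2 (the minimax rate).** Let $g=0$, $p_i=1/N$, $T\ge\bar r\Lambda$, $d_0\ge8\max_ir_i$ and $\ln d_0\asymp\ln n$. The zero matrix has error at most $LR^2/2$. Theorems 1 and 2 therefore show that the minimax error of rank-limited algorithms is
$$
\Theta\left(\min\left\{LR^2,\ LR^2\sum_i\frac{p_i}{r_i}+\sigma R\sqrt{\frac{\log n}{NT}}\right\}\right).
$$
The server rank is also optimal in order. An output of rank $q\le d_0/2$ has error at least $LR^2/(8q)$ on $\frac L2\|X-W^*\|_F^2$ when $W^*$ has $2q$ singular values equal to $R/(2q)$.

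**Remark 3 (cost).** With equal weights and $N\ge\bar r$, one can take $K=1$, so each client makes at most four LoRA passes per round in expectation. When $g=\sigma=0$, the floor is reached in $O(\bar r\log n)$ rounds. Client $i$ then exchanges $O(r_i\bar r\,n\log n)$ numbers over the whole run. For fixed ranks and large square layers, this is less than one dense gradient.

**Remark 4 (weights and rank allocation).** FedStrat uses the data weights $p_i$, so minimax optimality does not require discounting weak clients. Under a budget $\sum_ic_ir_i\le b$, Cauchy–Schwarz gives
$$
\frac1{\bar r}\ge\frac1b\Big(\sum_i\sqrt{p_ic_i}\Big)^2,
$$
with equality when the budget is spent and $r_i\propto\sqrt{p_i/c_i}$. Up to rounding and the constraint $r_i\ge2$, this answers the allocation question of [1] in the worst-case convex setting. The moderate, high and extremely high profiles used there all have arithmetic mean 16. With equal weights, their harmonic means are 13.4, 7.0 and 4.9.

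**Remark 5 (several layers and partial participation).** Several layers can be placed on the block diagonal of one matrix, with the loss ignoring the other blocks. The weights may also follow a schedule $p_i(t)$ fixed in advance, with zeros for absent clients. The same proof then bounds the time average of $\sum_ip_i(t)\,\mathbb E[f_i(W_t)-f_i(W^*)]$. It requires that $1/\bar r$, $p_{\max}$ and $g$ bound the corresponding quantities in every round.

**Table II. Guarantees for rank-limited clients.**

| Method | Server state | Client model | Guarantee |
|---|---|---|---|
| FSLoRA [6] | Rank at least $\max_ir_i$ | Uniform sample | For the sketched factor objective |
| FedHL [1] | Dense | Truncated SVD | See Remark 1 |
| FedStrat | Rank at most $\bar r$ | Stratified sample | Minimax optimal against full fine-tuning |

Restarting FedStrat gives two further results. Below, $C$ denotes an absolute constant.

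**Theorem 3.**

*(a) Let Assumptions 1 and 3 hold for a minimizer $W^*$ of $f$ with rank at most $s$ and $\|W^*\|_F\le\delta_0$. Suppose that $f(X)-f(W^*)\ge\frac\mu2\|X-W^*\|_F^2$ for all $X$, that $r_i\ge s+2$, and that*
$$
\bar r_s:=\Big(\sum_i\frac{p_i}{r_i-s}\Big)^{-1}\ge\frac{CLs}\mu.
$$
*Let $0<\varepsilon<\delta_0$, $0<\nu<1$ and $\tau=\lceil\log_2(\delta_0/\varepsilon)\rceil$. With probability at least $1-\nu$, restarted FedStrat finds $Y$ with $\|Y-W^*\|_F\le\varepsilon$ in*
$$
O\left(s\Lambda\Big(\frac{L\tau}\mu+\frac{p_{\max}\sigma^2}{\mu^2\varepsilon^2}\Big)\log\frac{2\tau}\nu\right)\ \text{rounds}.
$$

*(b) Let the sample losses be $L$-smooth in the Frobenius norm and possibly nonconvex, with $\mathbb E\|\nabla f_i(X;\xi)\|^2\le G_0^2$ on $\mathcal B$. Define the Moreau envelope $f_L(Y)=\min_{X\in\mathcal B}\{f(X)+L\|X-Y\|_F^2\}$. For an integer $\tau\ge1$, restarted FedStrat finds in $T=\tau^3$ rounds a matrix $Y\in\mathcal B$ of rank at most $\bar r$ with*
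$$
\mathbb E\|\nabla f_L(Y)\|_F^2\le C\left(\frac{L^2R^2}{\bar r}+\frac{LR(G_0+LR)\Lambda}{T^{1/3}}\right).
$$

The proof is in Section IX. The restart schemes follow [24] and [26]. In the centralized setting, rank requirements linear in $L/\mu$ appear in [25]. Part (a) imposes that requirement only on the harmonic mean of the spare ranks, so clients of small total weight may have rank $s+2$.

## VI. Conclusion

For smooth convex losses, a federation with ranks $r_i$ has the same minimax error, up to constants, as one in which every client has rank $\bar r$. A server of that rank suffices, and a full-rank server cannot improve the order of the error.

The results are theoretical, the constants are not optimized, and we report no experiments. We do not claim optimality for $T<\bar r\Lambda$, where acceleration may be possible, or for the rates in Theorem 3.

## VII. Proofs of Convergence for FedStrat

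We use a standard fact, valid for any norm and its dual [23, Theorem 2.1.5]. For a differentiable convex function $\phi$, the smoothness condition of Assumption 1 is equivalent to each of the following two inequalities holding for all $X,Y$:
$$
\frac1{2L}\|\nabla\phi(Y)-\nabla\phi(X)\|^2\le\phi(Y)-\phi(X)-\langle\nabla\phi(X),Y-X\rangle\le\frac L2\|Y-X\|_*^2.\tag{5}
$$

In Lemmas 1 and 2, fix a round, a client, its atoms and its sample. We drop the client index and write
$$
\phi=f_i(\cdot\,;\xi),\qquad G_\ell=\nabla\phi(X^{\ell-1}),\qquad \Delta_\ell=G_\ell-\nabla\phi(W^*).
$$

**Lemma 1.** *We have*
$$
\phi(X^\rho)-\phi(W^*)\le\sum_{\ell=1}^\rho a_\ell\left(\langle G_\ell,S_\ell-W^*\rangle-\frac{\|\Delta_\ell\|^2}{2L}\right)+\frac{8LR^2}\rho.
$$

*Proof.* Put $\gamma_\ell=(2\ell-1)/\ell^2$ and $e_\ell=\phi(X^\ell)-\phi(W^*)$. Then $X^\ell=X^{\ell-1}+\gamma_\ell(S_\ell-X^{\ell-1})$ and $\|S_\ell-X^{\ell-1}\|_*\le2R$. The two sides of (5) give
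$$
e_\ell\le e_{\ell-1}+\gamma_\ell\langle G_\ell,S_\ell-X^{\ell-1}\rangle+2LR^2\gamma_\ell^2,
$$
$$
\langle G_\ell,W^*-X^{\ell-1}\rangle\le-e_{\ell-1}-\frac{\|\Delta_\ell\|^2}{2L}.
$$
Combine them and multiply by $\ell^2$. Since $\ell^2(1-\gamma_\ell)=(\ell-1)^2$ and $\ell^2\gamma_\ell^2\le4$,
$$
\ell^2e_\ell\le(\ell-1)^2e_{\ell-1}+(2\ell-1)\left(\langle G_\ell,S_\ell-W^*\rangle-\frac{\|\Delta_\ell\|^2}{2L}\right)+8LR^2.
$$
Sum over $\ell$ and divide by $\rho^2$. ∎

**Lemma 2.** *The estimator $\hat G_\ell$ involves no atoms other than $S_1,\dots,S_{\ell-1}$. Averaging over the level,*
$$
\mathbb E_h\hat G_\ell=G_\ell,\qquad a_\ell^2\,\mathbb E_h\|\hat G_\ell-G_\ell\|^2\le\frac{768L^2R^2}{K^2\rho^2}.
$$

*Proof.* The indices $\ell_h$ are nondecreasing in $h$ and eventually equal $\ell-1$. This proves the first statement, and the expectation of (3) telescopes to $G_\ell$.

Suppose that $\ell_h<q\le\ell-1$. Then $b_h>1$, so $b_h=\rho/(2^hK)$. The prefix $X^q$ is a convex combination of $X^{\ell_h}$, with weight $(\ell_h/q)^2$, and a point of $\mathcal B$. Since $\ell-\ell_h\le b_h$,
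$$
\|X^q-X^{\ell_h}\|_*\le2R\left(1-\frac{\ell_h^2}{\ell^2}\right)\le\frac{4Rb_h}\ell.
$$
Put $\beta=8LR/(K\rho)$. Using $a_\ell\le2\ell/\rho^2$, we obtain
$$
a_\ell\|\nabla\phi(X^q)-\nabla\phi(X^{\ell_h})\|\le2^{-h}\beta\qquad(\ell_h\le q\le\ell-1).
$$
After multiplication by $a_\ell$, the first term of (3) is thus within $\beta$ of $a_\ell G_\ell$. The second term has second moment at most
$$
\sum_{h\ge1}\frac{4^{1-h}\beta^2}{2\cdot3^{-h}}=6\beta^2.
$$
Minkowski's inequality and $(1+\sqrt6)^2\le12$ complete the proof. ∎

**Lemma 3.** *Draw $(w_1,\theta)$ as in Algorithm 1, independently of a filtration $(\mathcal G_t)_{t=0}^T$. Let $H_t$ be square-integrable, $\mathcal G_t$-measurable real symmetric matrices with $\mathbb E[H_t^2\mid\mathcal G_{t-1}]\preceq V_tI$, where $V_t$ is $\mathcal G_{t-1}$-measurable. Let $w_{t+1}$ be the normalization of $(I-e^{\mathrm i\theta}H_t)w_t$. Then, for every fixed unit vector $y$,*
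$$
\mathbb E\sum_{t=1}^T\big(w_t^\dagger H_tw_t-y^\dagger H_ty\big)\le\Lambda+\sum_{t=1}^T\mathbb EV_t.
$$

*Proof.* **Step 1: Carleman's inequality.** Every polynomial $P$ with $P(0)=1$ satisfies
$$
\mathrm{Re}\,P'(0)\le\frac2\pi\int_{-\pi/2}^{\pi/2}\ln|P(e^{\mathrm i\theta})|\cos\theta\,d\theta+\frac1\pi\int_0^1\Big(\frac1{x^2}-1\Big)\ln|P(\mathrm ix)P(-\mathrm ix)|\,dx.\tag{6}
$$
This is Carleman's formula [27, §3.7] with the contribution of the zeros dropped. To verify it directly, consider the right half of the unit disc. Its harmonic measure from a point $\epsilon\in(0,1)$ has densities
$$
\frac{2\epsilon(1-\epsilon^2)\cos\theta}{\pi|e^{2\mathrm i\theta}-\epsilon^2|^2}\ \text{ on the arc},\qquad
\frac\epsilon\pi\Big(\frac1{\epsilon^2+x^2}-\frac1{1+\epsilon^2x^2}\Big)\ \text{ on the diameter}.
$$
By subharmonicity, $\ln|P(\epsilon)|$ is at most the integral of $\ln|P|$ against this measure. Pair $x$ with $-x$, divide by $\epsilon$ and let $\epsilon\to0$. Dominated convergence applies because $\ln|P(\mathrm ix)P(-\mathrm ix)|=O(x^2)$ near zero and all other singularities are logarithmic.

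**Step 2: a fixed sequence.** Condition on $\mathcal G_T$, which leaves the law of $(w_1,\theta)$ unchanged. Write $\mathbb E'$ for the expectation over this pair. Put
$$
M(z)=(I-zH_T)\cdots(I-zH_1),\qquad P(z)=y^\dagger M(z)y.
$$
Expanding the squared norm and using $\ln(1+x)\le x$ gives
$$
\ln\|(I-e^{\mathrm i\theta}H_t)w_t\|\le-\cos\theta\;w_t^\dagger H_tw_t+\tfrac12\|H_tw_t\|^2.
$$
The left-hand sides sum to $\ln\|M(e^{\mathrm i\theta})w_1\|$.

For a fixed unit vector $e$, the variable $|e^\dagger w_1|^2$ has law $\mathrm{Beta}(1,n-1)$. Its expected logarithm is $-\sum_{q<n}1/q\ge-\Lambda$. Taking $e$ to be a top right singular vector of $M(z)$ gives
$$
\mathbb E_{w_1}\ln\|M(z)w_1\|\ge\ln\|M(z)\|-\Lambda/2\ge\ln|P(z)|-\Lambda/2.
$$
Divide by $\cos\theta$ and use $\mathbb E'[1/\cos\theta]=4/\pi$:
$$
\mathbb E'\sum_tw_t^\dagger H_tw_t\le-\mathbb E'\frac{\ln|P(e^{\mathrm i\theta})|}{\cos\theta}+\frac{2\Lambda}\pi+\mathbb E'\sum_t\frac{\|H_tw_t\|^2}{2\cos\theta}.\tag{7}
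$$
The first expectation on the right is exactly the first term on the right of (6). Also, $P'(0)=-\sum_ty^\dagger H_ty$.

For real $x$, let $y_t(x)$ be the normalization of $(I-\mathrm ixH_{t-1})\cdots(I-\mathrm ixH_1)y$. This vector is $\mathcal G_{t-1}$-measurable, and
$$
\ln|P(\mathrm ix)|\le\ln\|M(\mathrm ix)y\|\le\frac{x^2}2\sum_t\|H_ty_t(x)\|^2.
$$
Combining this with (6) and (7) yields
$$
\mathbb E'\sum_t\big(w_t^\dagger H_tw_t-y^\dagger H_ty\big)\le\frac{2\Lambda}\pi+\mathbb E'\sum_t\frac{\|H_tw_t\|^2}{2\cos\theta}+\int_{-1}^1\frac{1-x^2}{2\pi}\sum_t\|H_ty_t(x)\|^2dx.
$$

**Step 3: averaging over the sequence.** Given $\mathcal G_{t-1}$ and $(w_1,\theta)$, the vectors $w_t$ and $y_t(x)$ are fixed. Both squared norms therefore have conditional expectation at most $V_t$. Since $V_t$ is independent of $\theta$, the right-hand side has expectation at most
$$
\frac{2\Lambda}\pi+\Big(\frac2\pi+\frac2{3\pi}\Big)\sum_t\mathbb EV_t\le\Lambda+\sum_t\mathbb EV_t.\qquad∎
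$$

**Proof of Theorem 2.**

**Step 1: the harmonic mean.** We have $\bar r/4<m\le\bar r/2$. For every client, either $\rho_i=m$ or $\rho_i>r_i/4$. Hence
$$
\sum_i\frac{p_i}{\rho_i}\le\frac1m+\frac4{\bar r}\le\min\Big\{\frac8{\bar r},\frac3m\Big\},\qquad
\frac{p_i}{\rho_i}\le\max\Big\{\frac1m,\frac4{\bar r}\Big\}\le\frac2m.\tag{8}
$$

**Step 2: reduction to linear losses.** For round $t$, put
$$
D_t=\sum_ip_i\sum_\ell a_{i,\ell}\,\mathbb E\|\Delta_{i,\ell}\|^2,\qquad
F_t=\sum_ip_i\mathbb Ef_i(X_i^{\rho_i})-f(W^*).
$$
By (2) and Jensen's inequality, $\mathbb Ef(W_t)-f(W^*)\le F_t$. It therefore suffices to bound the average of $F_t$.

Apply Lemma 1 to each client and take expectations. The sample is independent of the atoms, and Lemma 2 allows us to replace $G_{i,\ell}$ by $\hat G_{i,\ell}$. Grouping the terms by server atom and using (8),
$$
F_t\le\sum_{j=1}^m\mathbb E\langle Q_t^j,S(w_t^j)-W^*\rangle-\frac{D_t}{2L}+\frac{64LR^2}{\bar r}.\tag{9}
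$$

**Step 3: independence.** Let $\mathcal G_t^j$ be generated by the pairs $(w_1^q,\theta_q)$ with $q<j$, together with all indices, levels and samples of rounds $1,\dots,t$.

If $J_{i,\ell}=j$, the atoms in positions $1,\dots,\ell-1$ come from earlier blocks and have indices below $j$. By Lemma 2, $Q_t^j$ is thus a function of $w_t^1,\dots,w_t^{j-1}$ and the draws of round $t$. Induction on $j$ shows that these vectors are $\mathcal G_{t-1}^j$-measurable and that $Q_t^j$ is $\mathcal G_t^j$-measurable. This filtration is independent of $(w_1^j,\theta_j)$, as Lemma 3 requires. Square integrability follows from Assumptions 1 and 3 and Lemma 2.

**Step 4: variance.** Fix $j$ and $t$, and write $\mathbb E_0$ for expectation given $\mathcal G_{t-1}^j$. For client $i$, let $\ell=\ell(i,j)$ be its block containing $j$. Then $Q_t^j=\sum_iZ_i$, where the matrices
$$
Z_i=p_i\,a_{i,\ell}\,\mathbf 1[J_{i,\ell}=j]\,\hat G_{i,\ell}
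$$
are conditionally independent. For any unit vector $x$, separating mean and variance gives
$$
\mathbb E_0\|\mathcal H(Q_t^j)x\|^2\le\Big\|\sum_i\mathbb E_0Z_i\Big\|^2+\sum_i\mathbb E_0\|Z_i\|^2=:V_t^j.
$$
The indicator has mean $\alpha_j/a_{i,\ell}$ and is conditionally independent of $\hat G_{i,\ell}$. Thus $\mathbb E_0Z_i=p_i\alpha_j(\nabla f_i(W^*)+\mathbb E_0\Delta_{i,\ell})$. Writing
$$
\hat G_{i,\ell}=\Delta_{i,\ell}+\nabla f_i(W^*;\xi)+(\hat G_{i,\ell}-G_{i,\ell}),
$$
we obtain
$$
\mathbb EV_t^j\le2\alpha_j^2\Big(g^2+\sum_ip_i\mathbb E\|\Delta_{i,\ell}\|^2\Big)+3\alpha_j\sum_ip_i^2a_{i,\ell}\Big(\mathbb E\|\Delta_{i,\ell}\|^2+\sigma^2+\mathbb E\|\hat G_{i,\ell}-G_{i,\ell}\|^2\Big).
$$
Now sum over $j$. The $\alpha_j$ in a block sum to $a_{i,\ell}$. Also $\alpha_j\le2/m$ and $a_{i,\ell}\le2/\rho_i$, so (8) gives $p_ia_{i,\ell}\le4/m$. With Lemma 2,
$$
\sum_j\mathbb EV_t^j\le\frac{4g^2+4D_t+12D_t}m+\Big(6\sigma^2+\frac{2304L^2R^2}{K^2}\Big)\sum_i\frac{p_i^2}{\rho_i}.
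$$
By (8), $\sum_ip_i^2/\rho_i\le3p_{\max}/m$. Since $18\le5^2$ and $6912\le84^2$,
$$
\sum_j\mathbb EV_t^j\le\frac{16D_t+\Gamma^2}m.\tag{10}
$$

**Step 5: summation.** Apply Lemma 3 to atom $j$ with $H_t=m\eta\,\mathcal H(Q_t^j)$ and $V_t=m^2\eta^2V_t^j$. Write $W^*$ as a convex combination of atoms and use (1). This gives
$$
\sum_t\mathbb E\langle Q_t^j,S(w_t^j)-W^*\rangle\le\frac{R\Lambda}{m\eta}+Rm\eta\sum_t\mathbb EV_t^j.
$$
Sum over $j$ and insert (9) and (10):
$$
\sum_tF_t\le\frac{R\Lambda}\eta+R\eta\Gamma^2T+\Big(16R\eta-\frac1{2L}\Big)\sum_tD_t+\frac{64LR^2T}{\bar r}.
$$
The coefficient of $\sum_tD_t$ is nonpositive. Since $1/\eta\le32LR+\Gamma\sqrt{T/\Lambda}$,
$$
\frac1T\sum_tF_t\le\frac{64LR^2}{\bar r}+\frac{32LR^2\Lambda}T+2\Gamma R\sqrt{\frac\Lambda T}.
$$
Finally, $K\ge\sqrt{p_{\max}\bar r}$ implies
$$
\frac{168LR^2\sqrt{p_{\max}}}K\sqrt{\frac\Lambda T}\le84LR^2\Big(\frac1{\bar r}+\frac\Lambda T\Big),
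$$
which gives (4). ∎

## VIII. Proofs of the Lower Bounds for Rank-Limited Algorithms

Let $I$ be the $d\times k$ matrix with $d_0$ ones on its diagonal, and let $\operatorname{tr}X=\langle I,X\rangle$.

**A function that hides its flat directions.** For $X\in\mathbb R^{d\times k}$ and $y\in\mathbb R$, put $u=\|X\|_F$ and
$$
\Psi(X,y)=\min_{a\ge\|X\|_F}\big\{a^2+(y-a)_+^2\big\}=
\begin{cases}u^2,&y\le u,\\ 2u^2-2uy+y^2,&u<y<2u,\\ y^2/2,&y\ge2u.\end{cases}
$$
This is a partial minimum of a convex function over a convex set, so it is convex. Dropping the constraint shows that $\Psi\ge y_+^2/2$.

The gradients on the three pieces are $(2X,0)$, $(4X-2yX/u,\,2y-2u)$ and $(0,y)$. They agree on the boundaries, so $\Psi$ is continuously differentiable. Along any line with direction $(D,e)$, it is piecewise twice differentiable, with second derivative at most
$$
4\|D\|_F^2+4|e|\,\|D\|_F+2e^2.\tag{11}
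$$
On the middle piece, we have dropped the nonpositive term $-2yu''$.

**The rank floor.** For $c\in\{1,\frac12\}$, consider the deterministic losses
$$
f_i^c(X)=\frac L{10}\left[\Psi\Big(X,\sqrt{c/r_i}\,\operatorname{tr}X\Big)-\frac{R\operatorname{tr}X}{2r_i}\right].
$$
Both $\|D\|_F$ and $|\operatorname{tr}D|$ are at most $\|D\|_*$. Thus (11) is at most $10\|D\|_*^2$, and Assumption 1 follows from (5).

If $\operatorname{rank}X\le r_i$, then $\operatorname{tr}X\le\sqrt{r_i}\|X\|_F$, so the first piece of $\Psi$ applies. The value and gradient of $f_i^c$ at $X$ do not depend on $c$. The output of a rank-limited algorithm therefore has the same law on both instances.

For any $X$, put $x=(\operatorname{tr}X)_+$. From $\Psi\ge y_+^2/2$,
$$
f_i^c(X)\ge\frac L{20r_i}(cx^2-Rx).\tag{12}
$$
The right side is smallest at $x=R/(2c)$. The matrix $W_c=\frac R{2cd_0}I$ has this trace. Since $cd_0\ge4r_i$, it lies in the third piece of $\Psi$ and attains equality in (12).

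Thus $W_c$ minimizes every $f_i^c$, and $\|W_c\|_*\le R$. Assumptions 2 and 3 hold with $g=\sigma=0$. Averaging (12) with weights $p_i$ gives, for every $X$,
$$
\sum_{c}\big(f^c(X)-f^c(W_c)\big)\ge\frac L{20\bar r}\left[\Big(x-\frac R2\Big)^2+\frac12(x-R)^2\right]\ge\frac{LR^2}{240\,\bar r}.
$$
On one of the two instances, the expected error is at least $LR^2/(480\bar r)$.

**Frobenius smoothness.** Fix an integer $1\le r\le r_{\max}:=\max_ir_i$, and let $\omega(r)=\sum_{i:r_i\le r}p_i$. Give zero loss to clients with $r_i>r$. For the others, use the construction above with $r$ in place of $r_i$ and with only $8r$ ones in $I$.

Then $|e|\le\sqrt8\|D\|_F$, and (11) is at most $32\|D\|_F^2$. With prefactor $L/32$, the same argument gives error $\Omega(LR^2\omega(r)/r)$. Summation by parts shows that
$$
\frac1{\bar r}=\frac1{r_{\max}}+\sum_{r<r_{\max}}\frac{\omega(r)}{r(r+1)}\le(1+\ln r_{\max})\max_r\frac{\omega(r)}r.
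$$
Choosing the maximizing $r$ proves the claim.

**The statistical term.** This part is a standard application of Fano's inequality. Assume $\sigma>0$, and set
$$
\lambda=\min\Big\{L,\ \frac\sigma{4R}\sqrt{\frac{\ln d_0}{NT}}\Big\},\qquad \delta=\frac{2\lambda R}\sigma\le\frac12.
$$
Draw $v$ uniformly from $\{1,\dots,d_0\}$. Let $\xi\in\{\pm1\}^{d_0}$ have independent coordinates, with mean $\delta$ at coordinate $v$ and mean zero elsewhere. Give all clients the loss
$$
f_i(X;\xi)=\frac\lambda2\|X\|_F^2-\frac\sigma2\sum_{a=1}^{d_0}\xi_aX_{aa}.
$$
The minimizer is $W^*=Re_ve_v^\top$. Assumptions 1–3 hold with $g=0$, as does Frobenius smoothness.

Reveal all $NT$ samples to the algorithm. For each $v$, their relative entropy with respect to unbiased signs is at most $NT\delta^2\le\frac14\ln d_0$. This also bounds their mutual information with $v$. Since $d_0\ge16$, Fano's inequality shows that every estimator of $v$ fails with probability at least $1/2$.

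The candidate minimizers are $\sqrt2R$ apart in the Frobenius norm. Hence $\|\hat W-W^*\|_F\ge R/\sqrt2$ with probability at least $1/2$, and the expected error is at least $\lambda R^2/8$ for some $v$. This completes the proof of Theorem 1. ∎

## IX. Proof of Theorem 3

**(a)** Suppose that a matrix $Y$ of rank at most $s$ satisfies $\|Y-W^*\|_F\le\delta$. Initially, $Y=0$ and $\delta=\delta_0$. Then $\|W^*-Y\|_*\le R:=\sqrt{2s}\,\delta$.

Send $Y$ to all clients, and run FedStrat on the losses $f_i(Y+\cdot\,;\xi)$ with ranks $r_i-s$. Every evaluation by client $i$ has rank at most $r_i$. By quadratic growth and Theorem 2, the matrix $Z=Y+\hat W$ satisfies
$$
\mathbb E\|Z-W^*\|_F^2\le C_1\left(\frac{Ls\delta^2}{\mu\bar r_s}+\frac{Ls\delta^2\Lambda}{\mu T}+\frac{\sigma\delta}\mu\sqrt{\frac{sp_{\max}\Lambda}T}\right)
$$
for an absolute constant $C_1$. This is at most $\delta^2/576$ when $C$ is large enough and
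$$
T\ge C_2\,s\Lambda\Big(\frac L\mu+\frac{p_{\max}\sigma^2}{\mu^2\delta^2}\Big)
$$
for a large absolute constant $C_2$. By Markov's inequality, $\|Z-W^*\|_F\le\delta/12$ with probability at least $3/4$.

Repeat the run $\lceil8\ln(2\tau/\nu)\rceil$ times independently, storing the results in factored form. By Hoeffding's inequality, with probability at least $1-\nu/\tau$, more than half of them are within $\delta/12$ of $W^*$. On this event, some result is within $\delta/6$ of more than half of the results. Every such result $Z$ is within $\delta/4$ of $W^*$.

Choose one, and let $Y'$ be its best rank-$s$ approximation. Since $W^*$ has rank at most $s$,
$$
\|Y'-W^*\|_F\le2\|Z-W^*\|_F\le\delta/2.
$$
After $\tau$ stages the error is at most $\varepsilon$, except with probability $\nu$. The terms in $\delta^{-2}$ form a geometric series, which gives the stated number of rounds.

**(b)** Start from $Y_0=0$. Given $Y_q\in\mathcal B$, run FedStrat for $\tau^2$ rounds on the sample losses
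$$
f_i(X;\xi)+L\|X-Y_q\|_F^2,
$$
and call the output $Y_{q+1}$. The server adds the contribution of the quadratic term to the uploads, so clients do not need $Y_q$.

These losses are $L$-strongly convex and $3L$-smooth in the Frobenius norm. Let $Y_q^+$ minimize their weighted expectation over $\mathcal B$, so that $\nabla f_L(Y_q)=2L(Y_q-Y_q^+)$. Conditionally on $Y_q$, Theorem 2 applies with reference $Y_q^+$ and $g=\sigma=G_0+4LR$. It gives
$$
\mathbb E[f(Y_{q+1})\mid Y_q]\le f_L(Y_q)+\epsilon_0,\qquad
\epsilon_0=O\Big(\frac{LR^2}{\bar r}+\frac{(G_0+LR)R\Lambda}\tau\Big).
$$
Strong convexity gives
$$
f(Y_q)-f_L(Y_q)\ge\frac L2\|Y_q-Y_q^+\|_F^2=\frac{\|\nabla f_L(Y_q)\|_F^2}{8L}.
$$
Combine these inequalities and sum over $q<\tau$. Since $f(0)-\min_{\mathcal B}f\le G_0R$,
$$
\frac1\tau\sum_{q<\tau}\mathbb E\|\nabla f_L(Y_q)\|_F^2\le8L\Big(\frac{G_0R}\tau+\epsilon_0\Big).
$$
Returning $Y_q$ for a uniform $q<\tau$ proves the claim. ∎
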